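# The Price of Confidence in Q-Learning over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that learn the optimal $Q$-function of a common Markov Decision Process (MDP) over a time-varying network with mixing time $\tau$. Maity, Zhu, Mitra and Heath obtain a linear speedup in $T$ steps with $\tilde O(\tau)$ transmissions per agent. We determine how much of this communication is needed. Suppose that $\tau$ is at most a small multiple of $N$ and that $T$ exceeds a polynomial burn-in. Then a linear speedup with failure probability $\delta$ costs
$$\Theta\Big(\tau\log\Big(1+\sqrt{\log(1/\delta)/(\tau T)}\Big)\Big)$$
transmissions per agent, up to an additive $O(\log N)$. The lower bound covers randomized and event-triggered protocols with unbounded messages, on networks that are fixed before the run. The matching algorithm learns the topology with a delay of one step. At ordinary confidence levels, the factor $\tau$ can therefore be removed. In contrast, one protocol that serves all confidence levels, as that of Maity et al. does, needs $\Omega(\tau\log N)$ transmissions per agent when $\tau\le N^{1-\Omega(1)}$.

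## I. Introduction

Agents that sample the same MDP can reduce their error by a factor of $\sqrt N$ by pooling their data. The algorithm `VRDQ` of [1] achieves this over a network while staying silent for most of the run. On a time-varying network that contracts disagreement by a factor $\omega$ every $B$ steps, each of its epochs requires every agent to transmit $O(\tau\log(NT))$ times, where $\tau=B/(1-\omega)$. This is small as a function of $T$, but, as noted in [1], $B$ may grow with $N$.

On a known static network, the factor $\tau$ is unnecessary: a sum can be passed up and down a spanning tree with two transmissions per agent. On a time-varying network, agents have many idle steps in which to wait for useful links. This suggests two questions. (i) (**Necessity**) Must communication grow with $\tau$ when waiting is free? (ii) (**Optimal Cost**) What is the least communication that supports a linear speedup? Both answers depend on the failure probability $\delta$, which does not appear in the communication cost of `VRDQ`.

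**Related Work.** Salgia and Chi [3] prove a communication lower bound for federated $Q$-learning. It assumes a server and applies to algorithms built from local updates and averaging. Lower bounds for optimization over time-varying networks [4] count elapsed rounds, so they do not constrain agents that are mostly silent. Event-triggered and sparsified schemes [5], [6] save transmissions within particular families of algorithms.

The closest lower bound is that of Ahmadi et al. [8], who build on [7] and count local broadcasts in dynamic networks. Their bound applies to algorithms that forward tokens unchanged, with agents that do not know their current neighbors. It also requires an adversary that sees the current random choices. We borrow from [7], [8] the idea of connecting the network through links that carry nothing useful. Our network sees nothing and has to find such links by chance, and the probability of doing so determines the bound. Finally, Bramas et al. [9] prove impossibility results for aggregation in dynamic graphs when each agent may send its data only once. We know of no earlier tight relation between confidence and the number of transmissions on time-varying networks.

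• **Theoretical Contribution.** Theorem 1 is a lower bound for all protocols. It allows identifiers, shared randomness, data-dependent triggers, signaling through silence, and knowledge of all past topologies. It implies that the factor $\tau$ in [1] cannot be reduced without weakening the guarantee proved there.

• **Algorithmic Contribution.** We give an exact summation routine, Thinned Merge-and-Spread (`TMS`). Using delayed knowledge of the topology, it matches the lower bound at every confidence level, up to a constant factor and an additive $O(\log N)$ (Theorem 2). When $\log(1/\delta)\le T/\tau$, its cost is $O(\log N)$, regardless of $B$ and $\omega$.

## II. Notation and Problem Formulation

**Graph Model.** The agents are $[N]=\{1,\dots,N\}$, with $N\ge2$. At step $t=0,\dots,T-1$, the network is a symmetric, non-negative, doubly stochastic matrix $W(t)$. Distinct agents $i,j$ are neighbors if $W_{ij}(t)>0$. Let $J=\mathbf 1\mathbf 1^\top/N$, and fix an integer $B\ge1$ and $\omega\in[1/2,1)$. As in [1], [2], a sequence is *admissible* if
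$$\|W(t+B-1)\cdots W(t)-J\|_2\le\omega\quad\text{for all }t.$$
The sequence is fixed in advance. It does not react to the samples or to the agents. Throughout, we write
$$\tau=\frac{B}{1-\omega},\qquad \Lambda=\log(1/\delta).$$

**MDP Model.** The MDP has $S$ states, $A$ actions, deterministic rewards bounded in magnitude by $\bar R$, and discount factor $\gamma\in(0,1)$. At each step, every agent independently samples one next state for every state-action pair. After $T$ steps, agent $i$ outputs an estimate $\hat Q_i$ of $Q^*$.

**Communication Model.** At step $t$, each agent sees its new samples and its own row of $W(t)$. All agents then decide simultaneously whether to transmit. A *transmission* is an arbitrary message, delivered to all current neighbors at the end of the step. Decisions and messages may depend on the agent's entire history, on shared and private randomness, and on $N,B,\omega,T,\delta$.

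A protocol has *feedback* if the whole matrix $W(t)$ is also revealed to everyone at the end of step $t$. The *cost* of a run is the total number of transmissions divided by $N$.

**Networked Q-Learning Problem.** Our lower bound needs only the following MDPs $\mathcal M_p$, $p\in[0,1]$, which have two states and one action. State 0 is absorbing and has reward 0. State 1 has reward 1 and moves to state 0 with probability $1-p$. Thus $Q^*(1)=1/(1-\gamma p)$.

A protocol *attains speedup $m$ at level $\delta$ with cost $\mathsf C$* if the following holds for every admissible sequence, every $\mathcal M_p$ and every agent $i$. With probability at least $1-\delta$, the cost is at most $\mathsf C$ and
$$\|\hat Q_i-Q^*\|_\infty<\frac\gamma2\sqrt{\frac{\Lambda}{mT}}.\tag{1}$$
For fixed $\gamma$, a linear speedup means $m=\Omega(N)$.

*Remark 1.* The cost bound must hold at the same confidence as the error bound. This is automatic for protocols with a hard transmission budget, such as `VRDQ` and all protocols below. We make no claim about expected cost.

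## III. Thinned Merge-and-Spread

Suppose that agent $i$ holds a vector $x_i$, and that every agent wants $\sum_i x_i$. `TMS` maintains disjoint non-empty *groups* of agents. All members of a group $G$ know a partial sum $\sigma_G$, and $\sum_G\sigma_G=\sum_i x_i$. Agents in no group are *free*.

Group membership depends only on past topologies and shared randomness, so with feedback every agent can track it. Merging fragments is a classical technique on static networks [10]. Here the next useful link may appear anywhere, so partial sums are also copied.

> **Algorithm 1: `TMS`**
>
> 1. Start with the groups $\{i\}$, with $\sigma_{\{i\}}=x_i$.
> 2. At each step, until one group contains all agents:
>    - Select the active groups and the level $\ell$ in (2).
>    - Transmit according to Module 1.
>    - Update the groups according to Module 2.

**Module 1 (Thinning).** Let $g$ be the number of groups and $b$ the number of free agents. If $g\ge2$, the $\lfloor g/2\rfloor$ smallest groups are *active*, with ties broken by identifiers. If $g=1$, the only group is active. Set $\beta=8(1+\tau\Lambda/T)$ and
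$$\ell=\begin{cases}\big\lceil\min\{2\tau,\ \sqrt{6\beta/g}\}\big\rceil,& g\ge2,\\[2pt] \big\lceil\min\{\tau N/b,\ \sqrt{\beta N/b}\}\big\rceil,& g=1.\end{cases}\tag{2}$$
Each active group $G$ draws $\ell$ *delegates* from its members, independently and uniformly, afresh at every step. A member $i$ computes its outward weight $w_i=\sum_{j\notin G}W_{ij}(t)$. It transmits $\sigma_G$ if $w_i\ge1/\ell$, or if it is a delegate and $w_i>0$.

**Module 2 (Merge and Spread).** Say that an agent *knows* a group if it belonged to that group at the start of the step or heard from it during the step. Scan the agents in order. If agent $v$ knows at least two groups that have not yet been dissolved, dissolve all such groups, and let $v$ found the group $\{v\}$ with the sum of their partial sums. New groups take no further part in this step.

After the scan, the members of dissolved groups who did not found a group become free. Each surviving active group $G$ then recruits $\min\{r_G,|G|\}$ of the $r_G$ outside agents who heard it, in order of identifiers. Lemma 5 shows that these agents are free and that no two groups compete for them.

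To learn $Q^*$, each agent forms an empirical transition kernel from its first $\lfloor T/2\rfloor$ samples. The agents sum these kernels with `TMS` during the remaining steps, and each solves the averaged MDP.

## IV. Main Results

Below, $C_0$ is a sufficiently large universal constant, and $c_0=1/30000$.

**Theorem 1 (Lower bound).** *Let $\tau\ge100$, $C_0\tau\le m\le N$ and $\Lambda\le mT/4$. Suppose that a protocol, with or without feedback, attains speedup $m$ at level $\delta$ with cost $\mathsf C$.*

*(a) If $T\ge C_0\tau N\log(NT)$ and $\Lambda\ge C_0T/\tau$, then*
$$\mathsf C\ge c_0\,\tau\log\Big(1+\sqrt{\frac mN\cdot\frac{\Lambda}{\tau T}}\Big).$$

*(b) If $\delta\le1/8$ and the decisions to transmit are determined by the observed topology alone, then*
$$\mathsf C\ge c_0\,\tau\log\big(1+\sqrt{m/\tau}\big).$$

**Theorem 2 (Upper bound).** *Let $T\ge C_0\tau N\log^2(NT)$. On every admissible sequence, `TMS` with feedback gives every agent the exact sum within $T$ steps, with probability at least $1-\delta$. Each message is one partial sum, and the cost of every run is*
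$$O\Big(\log N+\tau\log\Big(1+\sqrt{\frac{\Lambda}{\tau T}}\Big)\Big).$$

**Corollary 1.** *Let $m=(1-\gamma)^4N/100$, $100\le\tau\le m/C_0$, $T\ge2C_0\tau N\log^2(NT)$ and $\log2\le\Lambda\le mT/4$. Let $\mathsf C^*$ be the least cost of speedup $m$ at level $\delta$ with feedback. Then*
$$\mathsf C^*+\log N=\Theta\Big(\log N+\tau\log\Big(1+\sqrt{\frac{\Lambda}{\tau T}}\Big)\Big),$$
*with constants that depend only on $\gamma$. The protocol attaining this cost works on every MDP. With probability at least $1-\delta$, all agents have error*
$$O\Big(\frac{\bar R}{(1-\gamma)^{2}}\sqrt{\frac{\log(4SA/\delta)}{NT}}\Big).$$

The proofs are in Section VI. We first discuss what these results say.

• **Three Regimes.** Up to constant factors and an additive $O(\log N)$, the optimal cost is as follows.

| Confidence | Transmissions per agent |
|---|---|
| $\Lambda\le T/\tau$ | $1$ |
| $T/\tau\le\Lambda\le\tau T$ | $\sqrt{\tau\Lambda/T}$ |
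| $\tau T\le\Lambda\le mT/4$ | $\tau\log\big(1+\Lambda/(\tau T)\big)$ |

Informally, the square root arises as follows. To keep mixing, the network must expose about $N/\tau$ uninformed agents per step. Suppose that it connects each of them to $d$ random informed agents. If at least $d$ informed agents are willing to speak to an exposed agent, the network may select only such agents, and informing one agent then costs $d$ transmissions. If fewer are willing, the network misses them all with probability at least $e^{-O(d^2/N)}$. It does so for the whole run with probability at least $e^{-O(d^2T/\tau)}$, which is comparable to $\delta$ when $d\approx\sqrt{\tau\Lambda/T}$.

• **Optimality of the Diffusion Phase in [1].** `VRDQ` does not use $\delta$. By [1, Theorems 1 and 2], for every $\delta$, with probability at least $1-\delta$,
$$\|\hat Q_i-Q^*\|_\infty\le\frac{\|Q^*\|_\infty}{NT}+O\Big(\frac{\bar R\sqrt{\log(NT)\log(2SAT/\delta)}}{(1-\gamma)^{5/2}\sqrt{NT}}\Big).\tag{3}$$
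Consider any protocol with a hard budget that satisfies (3) for every $\delta$. On the MDPs $\mathcal M_p$, it attains speedup $m=c_\gamma N/\log(NT)$ whenever $\Lambda\ge\log(4T)$, for some $c_\gamma>0$.

Fix $\eta>0$, let $N$ be large, and suppose that $\tau\ge100$, $T\ge C_0\tau N\log(NT)$ and $\tau\log^2(NT)\le N^{1-\eta}$. Theorem 1(a) with $\Lambda=mT/4$ gives
$$\mathsf C\ge c_0\,\tau\log\Big(1+\frac{m}{2\sqrt{N\tau}}\Big)=\Omega(\eta\,\tau\log N).$$
For $T$ polynomial in $N$, this is the order of one diffusion phase of `VRDQ`.

• **Messages of One Q-Table.** Corollary 1 sends kernels. Alternatively, `TMS` can replace consensus in each of the $K=O(\log(NT)/(1-\gamma))$ epochs of `VRDQ`, with failure probability $\delta/K$ per epoch. When every call succeeds, the iterates are those of `VRDQ` with $W=J$, so (3) holds with probability at least $1-2\delta$. Suppose that $T/K$ meets the burn-in of Theorem 2 and that $\log(K/\delta)\le T/(K\tau)$. Then, with feedback, the cost drops from $O(K\tau\log(NT))$ to $O(K\log N)$ $Q$-tables per agent.

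## V. Q-Learning without Feedback

Theorem 1 applies with or without feedback. Both ends of the trade-off can also be reached without it.

**Theorem 3.** *Without feedback, the following hold on every admissible sequence.*

*(a) If $T\ge C_0\tau\log N$, one deterministic protocol of cost $O(\tau\log N)$ attains speedup $(1-\gamma)^4N/200$ at every level $\delta\le1/2$.*

*(b) If $T\ge2B\lceil4N^3/\delta\rceil^{4N}$, a randomized protocol of cost less than $4$ gives every agent the exact sum with probability at least $1-\delta$.*

By Theorem 1, the cost in part (a) is optimal up to a constant when $100\le\tau\le N^{1-\eta}$ and $N,T$ are large. Part (b) has an exponential burn-in. Its role is to show that, at a fixed $\delta$, no lower bound growing with $\tau$ can hold for all protocols and all $T$. We do not know whether the intermediate part of the trade-off is attainable without feedback.

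## VI. Analysis

We begin with the lower bound. The hard networks consist of two cliques joined by disjoint stars.

**Lemma 1 (Mixing of the Hard Networks).** *Let $U\subset[N]$ have size $k$, with $1\le k<N$. Let $Y\subseteq U$ have size $h\ge32k/\tau$. For $y\in Y$, let $Z_y\subseteq[N]\setminus U$ be pairwise disjoint sets of size $d\ge1$. Define a symmetric matrix $W$ whose non-zero off-diagonal entries are*

- *$1/(4k)$ between agents of $U$,*
- *$1/(4(N-k))$ between agents of $[N]\setminus U$,*
- *$1/(4d)$ between $y\in Y$ and each agent of $Z_y$.*

*Choose the diagonal so that the rows sum to one. Then every sequence of such matrices and copies of $J$ is admissible.*

*Proof.* The diagonal entries are at least $1/2$, so $W$ is doubly stochastic and positive semidefinite. Fix $x\in\mathbb R^N$. Let $\mu_1,\mu_2$ be its means on $U$ and on the complement, and let $V_1,V_2$ be the corresponding sums of squared deviations. Then
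$$\mathcal E:=x^\top(I-W)x=\frac{V_1+V_2+V_3}4,\qquad V_3:=\frac1d\sum_{y\in Y}\sum_{z\in Z_y}(x_y-x_z)^2.$$
For $y\in Y$ and $z\in Z_y$, we have
$$(\mu_1-\mu_2)^2\le3\big[(\mu_1-x_y)^2+(x_y-x_z)^2+(x_z-\mu_2)^2\big].$$
Summing over these pairs and dividing by $d$ gives $h(\mu_1-\mu_2)^2\le12\mathcal E$. Hence
$$\|x-Jx\|_2^2\le V_1+V_2+k(\mu_1-\mu_2)^2\le\frac{16k}h\mathcal E\le\frac\tau2\mathcal E.$$
It follows that $\|W-J\|_2\le1-2/\tau$. A product of $B$ matrices from the sequence is therefore within $e^{-2B/\tau}=e^{-2(1-\omega)}\le\omega$ of $J$. The last inequality uses $\omega\ge1/2$. ∎

We now define a random admissible sequence that does not depend on the protocol. Assume that $\tau\ge100$ and $C_0\tau\le m\le N$. Fix a parameter $\kappa\in[C_0/\tau,\,N/4]$, and set
$$n=\lfloor m/16\rfloor,\qquad f(x)=\min\Big\{\frac{N\tau}x,\ \sqrt{\frac{\kappa N\tau}x}\Big\}.$$
Start with $U_0=[n]$. At step $t$, let $k=|U_t|$. If $k<\tau$, put $W(t)=J$ and $U_{t+1}=U_t$. Otherwise, set
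$$h=\lceil32k/\tau\rceil,\qquad d=\lfloor f(k)/300\rfloor,$$
and call the $h$ smallest elements of $U_t$ *hubs*. For each hub $y$ in turn, make a *draw* with two independent parts:

1. Choose $Z_y$ uniformly among the $d$-element sets of *available* agents. These are the agents of $[N]\setminus[n]$ not yet chosen at this step.
2. *Mark* $y$ with probability $q=1/(2NT)$.

Let $W(t)$ be the matrix of Lemma 1 with $U=U_t$. Obtain $U_{t+1}$ by deleting the marked hubs from $U_t$.

Since $k\le N/16$, we have $f(k)\ge\min\{16\tau,4\sqrt{\kappa\tau}\}\ge300$. For $k\ge\tau$, this gives
$$h\le\frac{33k}\tau\le\frac k2,\qquad d\ge\max\Big\{1,\frac{f(k)}{600}\Big\},\qquad hd\le0.11N.\tag{4}$$
In particular, at least $N/2$ agents are always available, and agent $n$ is never a hub.

Number the marked hubs $n,n-1,\dots$ in the order in which they are marked. A hub with number $j$, marked when $|U_t|=k$, has $k/2\le j\le k$. Since $f(x)$ is non-increasing and $xf(x)$ is non-decreasing, its star has size
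$$f(j)/1200\le d\le f(j)/300.\tag{5}$$

Next, fix all the randomness of the protocol, and fix two data sets that agree on the agents in $[n]$. Consider the two resulting executions on the same network sequence.

At the draw for a hub $y$ at step $t$, call an available agent $z$ *loud* if, when placed in $Z_y$, it would transmit at step $t$ in at least one execution. This is well defined. The history of $z$ is already determined, and once $z\in Z_y$, its row of $W(t)$ depends only on $U_t$ and $y$. The draw is *favorable* in either of the following cases:

- **(i)** Fewer than $d$ available agents are loud, $Z_y$ contains none of them, and $y$ is not marked.
- **(ii)** At least $d$ available agents are loud, every agent of $Z_y$ is loud, and $y$ is marked.

Every draw has a favorable outcome.

**Lemma 2 (Isolation or High Cost).** *If all draws are favorable, then either agent $n$ has the same output in both executions, or one execution has cost at least*
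$$\frac{\tau}{14400}\log\Big(1+\sqrt{\frac{\kappa m}{N\tau}}\Big).$$

*Proof.* Suppose first that $|U_T|\ge\tau$. We show by induction that every agent of $U_t$ has the same history before step $t$ in both executions. If this holds at step $t$, these agents act identically at that step. An agent of $U_{t+1}$ has neighbors outside $U_t$ only if it is an unmarked hub. By (i), those neighbors are silent in both executions. The feedback is also the same in both. This completes the induction, and $n\in U_T$.

Suppose instead that $|U_T|<\tau$. Then every integer $j$ with $\tau\le j\le n$ is the number of a marked hub. By (ii) and (5), the two executions together contain at least
$$\frac1{1200}\sum_{j=\lceil\tau\rceil}^nf(j)\ge\frac1{1200}\int_{2\tau}^nf(x)\,dx$$
transmissions. Let $u(x)=\sqrt{\kappa x/(N\tau)}$ and $\Psi(x)=N\tau\log(1+u(x))$. Then
$$\Psi'(x)=\frac{N\tau}{2x}\cdot\frac{u(x)}{1+u(x)}\le\frac{N\tau}{2x}\min\{1,u(x)\}=\frac{f(x)}2.$$
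We have $u(2\tau)\le1$, and $u(n)\ge3u(2\tau)$ because $n\ge18\tau$. Thus $1+u(n)\ge(1+u(2\tau))^2$, which means $\Psi(n)\ge2\Psi(2\tau)$. The integral is therefore at least $2(\Psi(n)-\Psi(2\tau))\ge\Psi(n)$.

Hence one execution has cost at least $\tau\log(1+u(n))/2400$. Finally, $n\ge m/36$ gives $u(n)\ge u(m)/6$, and concavity gives $\log(1+u(n))\ge\frac16\log(1+u(m))$. ∎

The next lemma shows that the network is favorable with probability much larger than $\delta$.

**Lemma 3 (Probability of a Favorable Network).** *If $T\ge C_0\tau N\log(NT)$, then all draws are favorable with probability at least $e^{-\kappa T/4}$.*

*Proof.* Condition on the earlier draws. If fewer than $d$ available agents are loud, choose the members of $Z_y$ one at a time. By (4), the draw is favorable with probability at least
$$(1-q)(1-2d/N)^d\ge(1-q)\,e^{-4d^2/N}.$$
Otherwise, it is favorable with probability at least $qN^{-d}$.

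By backward induction over the draws, the probability that all are favorable is at least the minimum, over all favorable realizations, of the product of these lower bounds. We now bound this product.

There are at most $NT$ draws, and $(1-q)^{NT}\ge1/2$. At any one step, the exponents $4d^2/N$ sum to at most
$$\frac{4hd^2}N\le\frac4N\cdot\frac{33k}\tau\cdot\frac{\kappa N\tau}{300^2\,k}\le\frac\kappa8.$$
At most $n$ hubs are ever marked. By (5), their stars have total size at most
$$\sum_{j=1}^n\sqrt{\kappa N\tau/j}\le2\sqrt{\kappa N\tau n}\le N\sqrt{\kappa\tau}.$$
Since $\kappa\tau\ge1$, the negative logarithm of the product is at most
$$\log2+\frac{\kappa T}8+N\log(2NT)+N\sqrt{\kappa\tau}\log N\le\frac{\kappa T}8+4\kappa\tau N\log(NT)\le\frac{\kappa T}4.\qquad∎$$

We can now prove the lower bound by Le Cam's two-point method.

*Proof of Theorem 1.* Let $\Delta=\sqrt{\Lambda/(mT)}\le1/2$. The values $Q^*(1)$ of $\mathcal M_{1/2}$ and $\mathcal M_{1/2+\Delta}$ differ by at least $\gamma\Delta$. Hence no single output satisfies (1) for both.

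The agents in $[n]$ observe $nT$ Bernoulli variables in total. The Kullback–Leibler divergence of their law under $\mathcal M_{1/2+\Delta}$ from their law under $\mathcal M_{1/2}$ is at most $4nT\Delta^2\le\Lambda/4$. The Bretagnolle–Huber inequality [11, Lemma 2.6] states that $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. We can therefore couple data sets from the two MDPs so that they agree on $[n]$ with probability at least $\frac12e^{-\Lambda/4}$.

Run the protocol on both data sets with the same randomness and the same network. Say that an execution *fails* if its cost exceeds $\mathsf C$ or agent $n$ violates (1).

For part (a), take $\kappa=\Lambda/T$, which lies in $[C_0/\tau,N/4]$. Draw the network independently of the data and of the protocol's randomness. Every realization is admissible by Lemma 1, so each execution fails with probability at most $\delta$.

Suppose that $\mathsf C$ is smaller than claimed. By Lemma 2, some execution fails whenever the data agree on $[n]$ and all draws are favorable. Lemma 3 then gives
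$$2e^{-\Lambda}\ge\tfrac12e^{-\Lambda/4}\cdot e^{-\Lambda/4}.$$
This is false, because $\Lambda\ge C_0$.

For part (b), take $\kappa=N/4$. Loudness now depends only on the network, so one fixed realization is favorable for all data and all randomness. Use that realization. The cost in Lemma 2 is at least $\tau\log(1+\sqrt{m/\tau})/28800$. If $\mathsf C$ were smaller than claimed, we would obtain $2\delta\ge\frac12\delta^{1/4}$, which is false for $\delta\le1/8$. ∎

We turn to the upper bounds. For $G\subseteq[N]$, write $\phi_t(G)=\sum_{i\in G,\,j\notin G}W_{ij}(t)$. A *window* is a block of $B$ consecutive steps.

**Lemma 4 (Flow across a Cut).** *For an admissible sequence, summing over the steps of any window gives*
$$\sum_t\phi_t(G)\ge(1-\omega)\,|G|\,(1-|G|/N).$$

*Proof.* Let $\Phi$ be the product of the matrices in the window, and put $s=|G|(1-|G|/N)$. After centering, both $\mathbf 1_G$ and $\mathbf 1_{G^c}$ have squared norm $s$. Therefore
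$$\mathbf 1_{G^c}^\top\Phi\mathbf 1_G=s+\mathbf 1_{G^c}^\top(\Phi-J)\mathbf 1_G\ge(1-\omega)s.$$
Now apply the matrices to $\mathbf 1_G$ one at a time. All entries stay in $[0,1]$, so the total mass outside $G$ increases by at most $\phi_t(G)$ at step $t$. ∎

**Lemma 5 (Bounding the Cost).** *`TMS` is well defined, and every run satisfies the cost bound of Theorem 2. At most $M=\lceil19N\log_2N\rceil$ steps contain a transmission.*

*Proof.* Call a group *surviving* if it existed at the start of the step and was not dissolved. After the scan, every agent knows at most one surviving group, and a founder knows none. So an outside agent who heard a surviving group $G$ is not a founder, and it neither belongs to nor heard another surviving group. It is therefore free, and only $G$ can recruit it.

Consider a surviving group $G$ that transmits, so that $r_G\ge1$. Suppose that $a$ of its members have $w_i\ge1/\ell$. Their outward weights sum to at least $a/\ell$, and each outside agent receives total weight at most one. Thus $a\le\ell r_G$. The group makes at most $\min\{a+\ell,|G|\}\le2\ell\min\{r_G,|G|\}$ transmissions, which is at most $2\ell$ per recruit. A dissolved group makes at most one transmission per member.

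When $g\ge2$, an active group has size at most
$$\frac{N}{\lceil g/2\rceil+1}\le\min\Big\{\frac{2N}g,\frac N2\Big\}.\tag{6}$$
Only active groups grow, they at most double in a step, and $g$ never increases. Hence all groups have size at most $4N/g$.

For $1\le j\le\log_2N$, let *stage $j$* consist of the steps that start with $2^j\le g<2^{j+1}$. Merging $r\ge2$ groups lowers $g$ by $r-1\ge r/2$. So at most $2^{j+2}$ groups are dissolved in stage $j$, and their sizes sum to at most $16N$. Every recruit was either free at the start of the stage or freed during it, so there are at most $17N$ recruitments. Stage $j$ thus contains at most
$$16N+34N\big(1+\min\{2\tau,\sqrt{6\beta2^{-j}}\}\big)$$
transmissions.

Once $g=1$, no agent is freed again, and $\ell$ is a non-increasing function of $b$. The remaining transmissions number at most
$$2\sum_{b=1}^N\big(1+\min\{\tau N/b,\sqrt{\beta N/b}\}\big)\le2N+4N\sum_{j\ge0}\min\{\tau,\sqrt{\beta2^{-j}}\},$$
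where we grouped the terms with $N2^{-j-1}<b\le N2^{-j}$.

Splitting the sum at the first $j$ with $\beta2^{-j}\le\tau^2$ gives
$$\sum_{j\ge0}\min\{\tau,\sqrt{\beta2^{-j}}\}=O\big(\tau\log(1+\sqrt\beta/\tau)\big).$$
Since $\sqrt\beta/\tau\le3/\tau+3\sqrt{\Lambda/(\tau T)}$, the cost bound follows.

Finally, every step with a transmission contains a merge or a recruitment. There are at most $N$ merges and at most $17N\log_2N+N$ recruitments. ∎

**Lemma 6 (Bounding the Probability of Silence).** *Condition on any history in which `TMS` has not finished. The next window contains no transmission with probability at most $e^{-(1-\omega)\beta}$.*

*Proof.* The groups and the level $\ell$ do not change until someone transmits. If a member of an active group has $w_i\ge1/\ell$ at some step of the window, silence is impossible. So assume that all these weights are below $1/\ell$.

Then $\phi_t(G)<|G|/\ell$ for every active $G$, and Lemma 4 gives $\ell<\tau/(1-|G|/N)$. By (6), this implies $\ell<2\tau$ when $g\ge2$. It implies $\ell<\tau N/b$ when $g=1$. In both cases, the minimum in (2) is attained by the square-root term.

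Let $\zeta=\sum_{G\text{ active}}(1-|G|/N)$. If $g\ge2$, then $\zeta\ge\lfloor g/2\rfloor/2\ge g/6$. If $g=1$, then $\zeta=b/N$. In both cases, $\ell^2\zeta\ge\beta$.

At step $t$, at least $\ell\phi_t(G)$ members of $G$ have $w_i>0$. All $\ell$ delegates miss these members with probability at most $\exp(-\ell^2\phi_t(G)/|G|)$. Multiply these bounds over the active groups and the steps of the window. By Lemma 4, the product is at most $\exp(-(1-\omega)\ell^2\zeta)$. ∎

*Proof of Theorem 2.* Lemma 5 bounds the cost, and merging preserves $\sum_G\sigma_G$. It remains to bound the probability of not finishing.

The run contains $L=\lfloor T/B\rfloor$ disjoint windows. The burn-in ensures that $L\ge2M$ and $M\log T\le2T/\tau$. In particular, $L-M\ge T/(4B)$. If `TMS` does not finish, at least $L-M$ windows are silent. By Lemma 6 and a union bound over the choice of these windows, this has probability at most
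$$L^Me^{-(1-\omega)\beta(L-M)}\le\exp\Big(M\log T-\frac{\beta T}{4\tau}\Big)=\exp\Big(M\log T-\frac{2T}\tau-2\Lambda\Big)\le\delta.\qquad∎$$

*Proof of Corollary 1.* Let $P$ be the true kernel and $\hat P_j$ the empirical kernel of agent $j$. For a fixed probability vector $v$, let $\hat Q$ be the optimal $Q$-function for the kernel $\hat P=\sum_jv_j\hat P_j$. Let $V^*$ be the optimal value function of the true MDP. Subtracting the two Bellman equations gives
$$(1-\gamma)\|\hat Q-Q^*\|_\infty\le\gamma\|(\hat P-P)V^*\|_\infty.$$
We have $\|V^*\|_\infty\le\bar R/(1-\gamma)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,
$$\|\hat Q-Q^*\|_\infty\le\frac{\gamma\bar R\,\|v\|_2}{(1-\gamma)^2}\sqrt{\frac{2\log(4SA/\delta)}{\lfloor T/2\rfloor}}.\tag{7}$$

Run `TMS` for the last $\lceil T/2\rceil$ steps with failure probability $\delta/2$. On success, every agent has $\hat P$ with $v=\mathbf 1/N$, so (7) gives the stated error bound. On $\mathcal M_p$, we have $\log(4SA/\delta)\le4\Lambda$. The right side of (7) is then at most $\gamma(1-\gamma)^{-2}\sqrt{24\Lambda/(NT)}$, which implies (1) for $m=(1-\gamma)^4N/100$.

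Theorem 2 now gives the upper bound on $\mathsf C^*$. Theorem 1(a) gives the lower bound when $\Lambda\ge C_0T/\tau$. For smaller $\Lambda$, the term $\tau\log(1+\sqrt{\Lambda/(\tau T)})$ is $O(1)$, and the lower bound is trivial. ∎

*Proof of Theorem 3.* For part (a), run ordinary consensus on the empirical kernels for $\lceil\log N/(2(1-\omega))\rceil$ windows. Each agent obtains weights $v$ with $\|v-\mathbf 1/N\|_2^2\le1/N$, so $\|v\|_2^2\le2/N$. The claim follows from (7).

For part (b), we use the counting argument behind Poincaré recurrence (see [12]). Let $D=\lceil4N^3/\delta\rceil$. Divide time into windows numbered $1,2,\dots$, and let $E_r$ be the set of links that appear in window $r$. By Lemma 4, each graph $([N],E_r)$ is connected. Choose $r$ uniformly from $\{1,\dots,D^{4N}\}$. After window $r$, every agent knows its own links in $E_r$.

A token makes two depth-first tours of this graph, starting at agent 1. The first tour accumulates the sum, and the second distributes it. The token also carries a move counter and a list of visited agents. There are $4(N-1)$ moves, each using one transmission. Move $j$ is made at the first appearance of the required link in the windows numbered in $(r+D^{j-1},\,r+D^j]$.

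Fix a link $e$ and an index $j$. Call $r$ *bad* if $e\in E_r$ but $e$ is absent from all those windows. Two bad indices at distance at most $D^j$ must be at distance at most $D^{j-1}$. Hence every block of $D^j$ consecutive indices contains at most $2D^{j-1}$ bad ones, and $r$ is bad with probability at most $2/D$. A union bound over at most $N^2/2$ links and $4N$ values of $j$ bounds the failure probability by $\delta$. ∎

## VII. Conclusion

We determined how the number of transmissions needed for a linear speedup over time-varying networks depends on the mixing time and the confidence level. With delayed knowledge of the topology, the cost is $O(\log N)$ until $\log(1/\delta)$ reaches $T/\tau$. It then follows a square-root law, and at the highest confidence levels it reaches the cost of a full consensus phase. It remains open whether the additive $\log N$ is necessary, whether feedback is needed in the intermediate regime, and what the optimal cost is when $\tau$ exceeds $N$.

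## References

[1] S. Maity, F. Zhu, A. Mitra, and R. W. Heath Jr., "Variance-reduced Q-learning over static and time-varying networks," arXiv:2607.21876, 2026.

[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[3] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," arXiv:2408.16981, 2024.

[4] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," *NeurIPS*, 2021.

[5] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, 2019.

[6] A. K. Sahu, D. Jakovetić, and S. Kar, "Communication optimality trade-offs for distributed estimation," arXiv:1801.04050, 2018.

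[7] C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola, "On the complexity of information spreading in dynamic networks," *SODA*, 2013.

[8] M. Ahmadi, F. Kuhn, S. Kutten, A. R. Molla, and G. Pandurangan, "The communication cost of information spreading in dynamic networks," arXiv:1806.09847, 2018.

[9] Q. Bramas, T. Masuzawa, and S. Tixeuil, "Distributed online data aggregation in dynamic graphs," arXiv:1602.01065, 2016.

[10] R. G. Gallager, P. A. Humblet, and P. M. Spira, "A distributed algorithm for minimum-weight spanning trees," *ACM Trans. Program. Lang. Syst.*, 1983.

[11] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bull. Amer. Math. Soc.*, 1947.
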